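# Observable error bounds for sample covariance matrices of Gaussian and log-concave linear time series with arbitrary memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence statements about the covariance matrix $\Sigma$ of a $d$-dimensional time series are normally derived from a bound on its memory. We show that no such bound is needed in two classes of mean zero stationary series: linear processes with square-summable coefficients and independent log-concave innovations, and all Gaussian processes. Let $\Delta_n$ be the largest norm among the first $n$ partial sums of $Y_tY_t'-\Sigma$. In both classes, lagged products at two lags, about $n/4$ and $n/2$, give a finite-sample upper confidence bound for $\Delta_n$ in every norm and every dimension. The bound covers all $\ell_1$-bounded projections at once, including those chosen from the data. A second statistic estimates $\Delta_n$ from above and below, up to factors that depend only on the confidence level. For Gaussian processes it does so in every dimension, for the maximum, operator and sparse operator norms. For the linear processes it does so in the maximum norm if $\log(nd)\le c(n/\log n)^{1/3}$, and no statistic can do so if $\log d\gg n^{1/3}(\log n)^{4/3}$. The constants are universal but are not evaluated.

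Keywords: change-points, confidence regions, decoupling, linear process, long memory, Rademacher complexity.

## 1. Introduction

Portfolio selection, sparse principal components and the LASSO all lead to bilinear forms $v'\widehat\Sigma_nw$ of a sample covariance matrix with $\ell_1$-bounded weights. Steland and von Sachs (2017) approximated the associated partial sums by Brownian motions, with no constraint on the dimension. Their series is a linear process whose coefficients are $O(j^{-\beta})$ for some $\beta>3/4$. Their variance estimator requires $\beta>1$, and the weights must be fixed or come from an independent sample.

Later work treats many projections and richer models; see Steland and von Sachs (2018), Bours and Steland (2021) and Mies and Steland (2023). Simultaneous inference in the maximum norm was developed by Zhang and Wu (2017) under weak dependence, and by Zhai, Kolar and Wu (2026) for Gaussian linear processes with $\beta>3/4$. For $\beta<3/4$ both the rate and the limit law change (Hosking, 1996). Self-normalized block sampling adapts to an unknown rate, but it needs a limit theorem and conditions on the dependence between blocks (Bai, Taqqu and Zhang, 2016).

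Each of these methods asks the user to know something about the memory. For inference on a mean this is unavoidable in general (Preinerstorfer and Pötscher, 2016). We ask whether it is also unavoidable for covariances. Can one path reveal how accurate its own sample covariance matrix is?

We answer this for mean zero stationary series that are Gaussian, or linear with independent log-concave innovations. The error is measured by the maximal partial sum $\Delta_n$ defined in (2.1).

1. In both classes there is an upper confidence bound for $\Delta_n$, valid for all $n\ge8$, all dimensions and all seminorms (Theorem 4.1).
2. For Gaussian series and seminorms of the form $\sup_{v\in V}|v'Av|$, one statistic has the same order as $\Delta_n$ for every process (Theorem 4.2).
3. For the linear series and the maximum norm, that statistic remains accurate up to $\log d\approx n^{1/3}$. Beyond this point every valid upper bound overestimates the error of some process by an unbounded factor. Theorems 4.3 and 4.4 locate the threshold up to powers of $\log n$.

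The results give orders of magnitude, not asymptotically exact critical values. Log-concavity is also stronger than the moment condition of Steland and von Sachs (2017). In exchange, the decay condition on the coefficients disappears, as does the independent sample.

Several ideas have predecessors. That large lags carry information about sampling error goes back to Bartlett (1946), and Subba Rao (2018) builds related "orthogonal samples" under cumulant conditions. Harris (2020) uses time shifts to test the independence of two series under stationarity alone. Our second statistic combines the randomized phases of Theiler et al. (1992) with Rademacher complexities (Koltchinskii, 2001). The version of the latter for stationary data in Mohri and Rostamizadeh (2008) involves mixing coefficients. For independent data, Lopes, Erichson and Mahoney (2023) estimate the operator norm error by the bootstrap.

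Section 2 relates $\Delta_n$ to projections. Section 3 gives the model and two lemmas. The main results are in Section 4 and their applications in Section 5. The appendix contains the proofs.

## 2. Simultaneous analysis of projections

We observe $Y_1,\dots,Y_n$ from a mean zero stationary series in $\mathbb R^d$. Write $x\odot y=(xy'+yx')/2$ and
$$\Sigma=EY_0Y_0',\qquad \Gamma_h=E(Y_0\odot Y_h),\qquad \widehat\Sigma_n=\frac1n\sum_{t\le n}Y_tY_t'.$$
For a seminorm $\|\cdot\|$ on symmetric matrices, put
$$\Delta_n=\max_{k\le n}\Big\|\sum_{t=1}^k(Y_tY_t'-\Sigma)\Big\|. \tag{2.1}$$
This quantity controls $n\|\widehat\Sigma_n-\Sigma\|$ as well as CUSUM statistics.

A bounded set $V\subset\mathbb R^d$ of projection vectors defines the seminorm
$$\|A\|_V=\sup_{v\in V}|v'Av|,$$
which we also use for complex symmetric $A$. Unit vectors give the operator norm, and sparse unit vectors give the sparse operator norm. The maximum norm satisfies
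$$\|A\|_\infty=\max_{\nu,\mu}|A_{\nu\mu}|=\sup_{\|v\|_1,\|w\|_1\le1}|v'Aw|. \tag{2.2}$$
By polarization it is within a factor 2 of $\|A\|_V$ with $V$ the $\ell_1$ unit ball.

## 3. A framework without memory conditions

### 3.1. Model and assumptions

Consider the linear process
$$Y_t=\sum_{j\in\mathbb Z}C_j\epsilon_{t-j},\qquad C_j\in\mathbb R^{d\times q},\qquad \sum_j\|C_j\|_F^2<\infty. \tag{3.1}$$

**Assumption (L).** The variables $\epsilon_{t,l}$, $t\in\mathbb Z$, $l\le q$, are independent with mean 0 and variance 1. Each has a log-concave density, which depends only on $l$.

Normal, Laplace, uniform, logistic and centered exponential innovations qualify. Let $\mathcal L$ be the class of processes (3.1) satisfying (L), with $q$ arbitrary. Let $\mathcal G$ be the class of all mean zero stationary Gaussian processes, ergodic or not. Both classes are closed under stacking lagged values, so autocovariances are covered too. The process may change with $n$.

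We write $a\lesssim b$ if $a\le Cb$ with a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. The constants $c,C$ never depend on $n$, $d$, $q$, the process or the seminorm.

**Remark 3.1.** Some structure is necessary. Gaussian white noise multiplied by a single random scale is stationary, but one path cannot reveal the law of that scale. The known mean is also essential, since an unknown mean is confounded with a Gaussian component that is constant in time. If the mean is unknown, the results apply to the differenced series.

### 3.2. Two preparatory lemmas

The first lemma is a decoupling inequality that keeps the diagonal terms. Here $\widetilde Y$ is an independent copy of $Y$.

**Lemma 3.1.** *Let $Y\in\mathcal L\cup\mathcal G$. Let $b$ be a symmetric bilinear map on $(\mathbb R^d)^n$ with values in a finite-dimensional seminormed space. Then*
$$E\|b(Y,Y)-Eb(Y,Y)\|\asymp E\|b(Y,\widetilde Y)\|.$$

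The second turns comparisons of expectations into confidence statements. Put
$$\kappa_\alpha=C\alpha^{-2}\log^2(e/\alpha),\qquad 0<\alpha<1,$$
where $C$ is a sufficiently large universal constant.

**Lemma 3.2.** *Let $Y\in\mathcal L\cup\mathcal G$. Let $X$ and $X'$ be seminorms of vector-valued polynomials of degree at most two in $Y_1,\dots,Y_n$. Then $(EX^2)^{1/2}\lesssim EX$. If $EX\lesssim EX'$, then $P(X>\kappa_\alpha X')\le\alpha$.*

## 4. Finite-sample bounds

Let $n\ge8$, $H=\lfloor n/4\rfloor$ and $m=2H$. Both statistics are built from the observable sums
$$Q_{h,k}=\sum_{t=1}^kY_t\odot Y_{t+h},\qquad 0\le h\le m,\quad 1\le k\le m.$$
The first uses two lags:
$$\widehat\rho_n=\max_{k\le m}\|Q_{H,k}\|+\max_{k\le m}\|Q_{2H,k}\|.$$

**Theorem 4.1.** *For every $Y\in\mathcal L\cup\mathcal G$ and every seminorm,*
$$E\widehat\rho_n\asymp E\Delta_n+n\|\Gamma_H\|+n\|\Gamma_{2H}\|. \tag{4.1}$$
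*Consequently $P(\Delta_n\le\kappa_\alpha\widehat\rho_n)\ge1-\alpha$.*

Combining this with (2.2) gives a statement about all projections.

**Corollary 4.1.** *Let $Y\in\mathcal L\cup\mathcal G$ and compute $\widehat\rho_n$ in the maximum norm. With probability at least $1-\alpha$,*
$$|v'(\widehat\Sigma_n-\Sigma)w|\le \|v\|_1\|w\|_1\,\kappa_\alpha\widehat\rho_n/n\qquad\text{for all }v,w\in\mathbb R^d.$$

**Remark 4.1.** In the maximum norm, Lemmas 3.1 and 3.2 give $E\Delta_n\gtrsim\sqrt n\max_\nu\Sigma_{\nu\nu}$. The decay condition of Steland and von Sachs (2017) implies $n\|\Gamma_H\|_\infty+n\|\Gamma_{2H}\|_\infty=o(\sqrt n)$. Hence in their model, under (L) and with $\max_\nu\Sigma_{\nu\nu}$ bounded away from zero, $\widehat\rho_n$ has the order of $\Delta_n$ in every dimension.

In general the last two terms of (4.1) can dominate, for example under a seasonal effect at lag $H$. We remove them by combining all lags at random. Let $\sigma_1,\dots,\sigma_m$ be independent random signs. For $0<h<m$ put
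$$w_h=1-\frac{|h-H|}{H},\qquad a_h=\frac{w_h}{m}\sum_{j=1}^m\sigma_je^{-2\pi ijh/m},$$
and define
$$\widehat R_n=E_\sigma\max_{k\le m}\Big\|\sum_{0<h<m}a_hQ_{h,k}\Big\|.$$
The expectation is over the signs only. In words, the series is multiplied by a shifted copy of itself whose $m$ frequency bands have received random signs.

**Theorem 4.2.** *For every $Y\in\mathcal G$ and every seminorm $\|\cdot\|_V$, as well as for the maximum norm,*
$$E\widehat R_n\asymp E\Delta_n,\qquad P(\Delta_n>\kappa_\alpha\widehat R_n)\le\alpha,\qquad P(\widehat R_n>\kappa_\alpha\Delta_n)\le\alpha. \tag{4.2}$$

Thus $\widehat R_n$ finds the order of the error whether $\widehat\Sigma_n$ converges at the rate $n^{-1/2}$, at a slower rate, or not at all. For non-Gaussian innovations the dimension enters.

**Theorem 4.3.** *There is a universal $c>0$ such that (4.2) holds in the maximum norm for every $Y\in\mathcal L$, provided that*
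$$\log(nd)\le c\,(n/\log n)^{1/3}.$$

No other statistic can improve the exponent $1/3$.

**Theorem 4.4.** *Use the maximum norm and suppose that $\log d_n/(n^{1/3}(\log n)^{4/3})\to\infty$. Let $\widehat r_n$ be statistics such that*
$$P\big(n\|\widehat\Sigma_n-\Sigma\|_\infty\le\widehat r_n\big)\ge1-\alpha$$
*for every $d_n$-dimensional $Y\in\mathcal L$. Then there are numbers $M_n\to\infty$ and $d_n$-dimensional processes in $\mathcal L\cap\mathcal G$ under which*
$$P(\widehat r_n\ge M_n\Delta_n)\ge1-\alpha-o(1).$$

In this range, therefore, no statistic satisfies both probability bounds of (4.2) throughout $\mathcal L$ when $\alpha<1/2$. The obstruction is a large innovation that a long filter spreads over the whole sample. It raises the sample variance, and its effect cannot be told apart from a larger true variance.

## 5. Applications

Throughout this section $Y\in\mathcal L\cup\mathcal G$ and $r_n=\kappa_\alpha\widehat\rho_n/n$. Where Theorem 4.2 or 4.3 applies, $\widehat R_n$ may replace $\widehat\rho_n$ in the coverage and level statements.

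### 5.1. Portfolio selection

Use the maximum norm. Let $\widehat w$ minimize $w'\widehat\Sigma_nw$ over a compact set $W$ of portfolios with $\|w\|_1\le B$. By Corollary 4.1, with probability at least $1-\alpha$,
$$|\widehat w'(\widehat\Sigma_n-\Sigma)\widehat w|\le B^2r_n,\qquad \widehat w'\Sigma\widehat w\le\min_{w\in W}w'\Sigma w+2B^2r_n.$$
The same observations select the portfolio and bound its risk.

### 5.2. Principal components and the LASSO

The first inequality above also holds for any sparse principal component with $\ell_1$ norm at most $B$. For regression, stack the response and the regressors in $Y_t$ and take $v=w=(1,-\widehat\beta')'$. The empirical and stationary squared prediction errors of any estimate $\widehat\beta$ then differ by at most $(1+\|\widehat\beta\|_1)^2r_n$. In the operator norm, Weyl's inequality gives simultaneous intervals $\lambda_j(\widehat\Sigma_n)\pm r_n$ for all eigenvalues of $\Sigma$.

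### 5.3. Change-point analysis

The CUSUM statistic $T_n=\max_{k\le n}\|\sum_{t\le k}Y_tY_t'-k\widehat\Sigma_n\|$ is at most $2\Delta_n$. The test that rejects when $T_n>2nr_n$ therefore has level $\alpha$ on all of $\mathcal L\cup\mathcal G$, and it needs no learning sample.

Suppose instead that $Y_t$ is multiplied by a bounded factor $\lambda>0$ after time $k^*$. Each $Q_{h,k}$ becomes a bounded combination of at most three increments of the original sums, so the critical value grows by at most a constant factor. The mean of the CUSUM at $k^*$ has norm $|\lambda^2-1|k^*(1-k^*/n)\|\Sigma\|$. The test is consistent whenever this quantity, divided by $E\widehat\rho_n$ for the unchanged series, tends to infinity.

## Appendix: Proofs

We write $|\cdot|$ for the Euclidean norm and $\sigma_r$ for independent signs. A standardized log-concave variable $\xi$ has density at most 1 and satisfies $P(\pm\xi>0)\ge1/e$ and $Ee^{c|\xi|}\le2$ (Lovász and Vempala, 2007, Section 5). Its survival function is log-concave.

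We use two facts about independent variables $\xi_r$, independent variables $\xi_r'$, and vectors $A_r$ (Ledoux and Talagrand, 1991, Lemmas 4.5, 4.6 and 6.3).

**(F1)** We have $E\|\sum\sigma_r\xi_rA_r\|\ge\min_rE|\xi_r|\cdot E\|\sum\sigma_rA_r\|$. If the $\xi_r$ are centered, the left side is within a factor 2 of $E\|\sum\xi_rA_r\|$.

**(F2)** If $K\ge1$ and $P(|\xi_r|>x)\le KP(|\xi_r'|>x)$ for all $r$ and $x>0$, then $E\|\sum\sigma_r\xi_rA_r\|\le KE\|\sum\sigma_r\xi'_rA_r\|$.

All expectations below converge under truncation of the series (3.1). When comparing expectations we may therefore assume that the filter is finite. We index the scalar innovations by $r=(t,l)$.

### Proof of Lemma 3.1

For $Y\in\mathcal G$, rotation invariance shows that $b(Y,Y)-b(\widetilde Y,\widetilde Y)$ has the law of $2b(Y,\widetilde Y)$. The claim follows from Jensen's inequality and the triangle inequality.

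For $Y\in\mathcal L$ we compare $\sum A_{rs}(\epsilon_r\epsilon_s-\delta_{rs})$ with $\sum A_{rs}\epsilon_r\widetilde\epsilon_s$, where $A_{rs}=A_{sr}$. Let $S$ be either sum and let $I$ be a set of indices. Subtract from $S$ its conditional expectations given the variables indexed by $I$ and by $I^c$. What remains are the terms with one index in each set. Averaging over a uniformly random $I$ gives half the off-diagonal part of $S$. Hence $E\|S\|$ is comparable to the sum of the expected norms of its diagonal and off-diagonal parts.

The two off-diagonal parts have comparable expected norms by the decoupling inequality for symmetric kernels (de la Peña and Giné, 1999, Theorem 3.1.1).

For the diagonal parts put $G(\xi)=E\|\sum\sigma_r\xi_rA_{rr}\|$. By (F1) we must compare $G(\epsilon^2-1)$ with $G(\epsilon\widetilde\epsilon)$. The density bound gives $E|\epsilon_r^2-1|\ge c$. So both $G(\epsilon^2-1)$ and $G(\epsilon^2)$ are $\gtrsim G(1)$, and they are comparable by the triangle inequality. Since $2|\epsilon\widetilde\epsilon|\le\epsilon^2+\widetilde\epsilon^2$, (F2) gives $G(\epsilon\widetilde\epsilon)\le G(\epsilon^2)$.

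For the converse, log-concavity gives $P(\pm\epsilon_r>2x)\le eP(\pm\epsilon_r>x)^2$. Thus $P(\epsilon_r^2>4x^2)\le eP(|\epsilon_r\widetilde\epsilon_r|>x^2)$, and (F2) yields $G(\epsilon^2)\le4e\,G(\epsilon\widetilde\epsilon)$. ∎

### Proof of Lemma 3.2

The law of $(Y_1,\dots,Y_n)$ is log-concave, being a weak limit of linear images of log-concave laws. Theorems 7 and 8 of Carbery and Wright (2001), which allow vector-valued polynomials, give
$$(EX^p)^{1/p}\lesssim p^2EX\quad(p\ge1),\qquad P(X'<xEX')\lesssim\sqrt x\quad(x>0).$$
Hence the events $X>C\log^2(e/\alpha)EX$ and $X'<c\alpha^2EX'$ each have probability at most $\alpha/2$. ∎

Lemma 3.2 applies to $\Delta_n$, $\widehat\rho_n$ and $\widehat R_n$. In Theorems 4.1–4.3 it therefore remains to compare expectations. We shall also use the elementary relation
$$E\|X\|\asymp E\|X-EX\|+\|EX\|. \tag{A.1}$$

### Proof of Theorem 4.1

For a Laurent polynomial $K(x,y)=\sum K_{ij}x^iy^j$ define
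$$B_k[K]=\sum_{i,j}K_{ij}\sum_{t\le k}Y_{t+i}\odot\widetilde Y_{t+j},\qquad N(K)=E\max_{k\le m}\|B_k[K]\|.$$
Then $N$ is a seminorm. The two copies are independent and stationary, so each can be shifted separately. Thus $N(x^iy^jK)=N(K)$.

Lemma 3.1, applied to paths indexed by $k\le m$, gives
$$E\max_{k\le m}\|Q_{h,k}-k\Gamma_h\|\asymp N(x^h+y^h). \tag{A.2}$$
Since $m\le n\le3m$, the case $h=0$ shows that $E\Delta_n\asymp N(1)$. The identity
$$2x^Hy^H=(x^H+y^H)^2-(x^{2H}+y^{2H})$$
now yields
$$2N(1)\le2N(x^H+y^H)+N(x^{2H}+y^{2H})\le6N(1).$$
Together with (A.1) and (A.2), this proves (4.1). ∎

### Proof of Theorem 4.2

It suffices to treat $\|\cdot\|_V$ with $0\in V$. Put $\eta(x)=\sum_ha_hx^h$ and $K_\sigma(x,y)=\eta(x)+\eta(y)$. Let $\mathcal F_H$ be the Fejér kernel, with coefficients $(1-|h|/H)_+$. Then
$$\eta(e^{i\omega})=\sum_j\sigma_j\beta(\omega-2\pi j/m),\qquad \beta(\omega)=m^{-1}e^{iH\omega}\mathcal F_H(\omega).$$
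We have $\sum_j|\beta(\omega-2\pi j/m)|=1$, so $|\eta|\le1$ on the unit circle. Also $|\beta(\omega)|\lesssim(1+m^2\omega^2)^{-1}$ for $|\omega|\le\pi$.

Let $F_v$ be the spectral measure of $v'Y$. By Lemma 3.1 and (A.1),
$$E\widehat R_n\asymp E_\sigma N(K_\sigma)+M,\qquad M=mE_\sigma\Big\|\sum_ha_h\Gamma_h\Big\|=mE_\sigma\sup_{v\in V}\Big|\int\eta\,dF_v\Big|. \tag{A.3}$$
We show that $E_\sigma N(K_\sigma)\asymp N(1)$ and $M\lesssim N(1)$.

*Step 1: multipliers.* Replace $Y$ and $\widetilde Y$ by $Z=Y+iY^*$ and $\widetilde Z=\widetilde Y+i\widetilde Y^*$, where the starred processes are further independent copies. This changes $N$ by a factor between 1 and 4, and we keep the notation. Write $Z_t=\int x^tZ(dx)$. The random measure $Z(dx)$ has independent, circularly symmetric Gaussian increments, and
$$B_k[K]=\iint K(x,y)\sum_{t\le k}(xy)^t\,Z(dx)\odot\widetilde Z(dy).$$
This formula extends $N$ to bounded measurable $K$. Define also
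$$N_0(K)=E\Big\|\iint K(x,y)\,Z(dx)\odot\widetilde Z(dy)\Big\|_V.$$
Multiplication of $Z(dx)$ by a unimodular function preserves its law. Every function bounded by 1 is the mean of two unimodular functions. Hence
$$N\big(f(x)g(y)K\big)\le\|f\|_\infty\|g\|_\infty N(K), \tag{A.4}$$
and the same holds for $N_0$. In particular $N(K_\sigma)\le2N(1)$.

*Step 2: the reverse inequality.* We have $E_\sigma a_h\bar a_{h'}=\delta_{hh'}w_h^2/m$. Therefore $E_\sigma|K_\sigma|^2=\psi(x/y)$, where
$$\psi(z)=\frac1m\sum_hw_h^2|1+z^h|^2.$$
By (A.4), $N(\psi(x/y))\le2E_\sigma N(K_\sigma)$. It remains to divide by $\psi$.

The identity $2=(1+z^{2h})+(1-z^h)(1+z^h)$ gives $|1+z^h|^2+|1+z^{2h}|^2\ge4/5$. At least $H/3$ integers $h$ lie in $[H/4,3H/4]$, and for them $w_h,w_{2h}\ge1/4$. Thus $\psi\ge c$.

Write $\psi=\psi_0+\psi_1$, where $\psi_0$ is the mean of $\psi$, and put $f=1/\psi-1/\psi_0$. Then $|f|\lesssim|\psi_1|$ and $|f'|\lesssim|\psi_1'|$. Parseval's identity gives $\|f\|_2\lesssim m^{-1/2}$ and $\|f'\|_2\lesssim m^{1/2}$. The Fourier coefficients of $f$ therefore satisfy
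$$\sum_l|\widehat f_l|\le\Big(\sum_l\frac1{m^2+l^2}\Big)^{1/2}\big(m^2\|f\|_2^2+\|f'\|_2^2\big)^{1/2}\lesssim1.$$
So $1/\psi(x/y)$ is a series of monomials with bounded total weight. It follows that $N(1)\lesssim N(\psi(x/y))\lesssim E_\sigma N(K_\sigma)$.

*Step 3: the mean term.* Let $I_j$ be disjoint arcs of length at most $1/(4m)$. We claim that every bounded complex function $\phi$ satisfies
$$mE_\sigma\sup_{v\in V}\Big|\sum_j\sigma_j\int_{I_j}\phi\,dF_v\Big|\lesssim\|\phi\|_\infty N(1). \tag{A.5}$$
By linearity we may assume $0\le\phi\le1$. Put
$$\Pi(x,y)=\sum_j1_{I_j}(x)1_{I_j}(\bar y),\qquad D(x,y)=\sum_{t\le m}(xy)^t.$$
With $s=\sum_j\sigma_j1_{I_j}$ we have $\Pi=E_\sigma s(x)s(\bar y)$. So (A.4) gives $N_0(\Pi D)\le N_0(D)\le N(1)$.

Choose $x_j\in I_j$. For $x,\bar y\in I_j$, write $(xy)^t=(x/x_j)^t(yx_j)^t$. For $t\le m$ both factors are unimodular and within $1/4$ of 1. By (A.4), $N_0(\Pi\cdot((xy)^t-1))\le N_0(\Pi)/2$. Summation over $t$ gives
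$$mN_0(\Pi)\le2N_0(\Pi D)\le2N(1). \tag{A.6}$$

Let $U_j=\int_{I_j}\sqrt\phi\,dZ$, and let $(\widetilde U_j)$ be an independent copy. Since $Y$ is real, $\int_{\bar I_j}\sqrt{\phi(\bar y)}\,\widetilde Z(dy)$ has the law of the complex conjugate of $\widetilde U_j$, jointly in $j$. Therefore (A.4) implies $N_0(\Pi)\ge E\sup_vX_v$, where
$$X_v=\operatorname{Re}\sum_j(v'U_j)\overline{(v'\widetilde U_j)}.$$
Put $s_j(v)^2=E|v'U_j|^2=2\int_{I_j}\phi\,dF_v$. Given $U$, the process $X_v$ is Gaussian. Circular symmetry and the triangle inequality in $L^2$ give
$$E[(X_v-X_w)^2\mid U]\ge\frac12\sum_j\big(|v'U_j|s_j(v)-|w'U_j|s_j(w)\big)^2.$$
We apply the Sudakov–Fernique inequality, a Gaussian form of vector contraction (cf. Maurer, 2016), and then Jensen's inequality in $U$. With independent standard normal $g_j$, this yields
$$E\sup_vX_v\gtrsim E\sup_v\sum_jg_j|v'U_j|s_j(v)\gtrsim E\sup_v\sum_jg_js_j(v)^2.$$
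As $0\in V$, inserting absolute values costs at most a factor 2. Now (F1) and (A.6) prove (A.5).

Finally, divide $[-\pi,\pi)$ into $32m$ equal intervals $J_l$, $-16m\le l<16m$. For fixed $l$, the arcs $I_j=J_l+2\pi j/m$ are disjoint and shorter than $1/(4m)$. Apply (A.5) with $\phi(e^{i\omega})=\beta(\omega-2\pi j/m)$ on $I_j$, for which $\|\phi\|_\infty\lesssim(1+l^2)^{-1}$. Summing over $l$ gives $M\lesssim N(1)$. ∎

### Proof of Theorem 4.3

We compare $Y$ with its Gaussian counterpart. The following lemma also follows from known chaining bounds (Talagrand, 2014). We give a direct proof with the smooth maximum used by Chernozhukov, Chetverikov and Kato (2013).

**Lemma A.1.** *Let $T$ be a finite set of vectors. Let $\xi_r$ be independent and centered with $Ee^{|\xi_r|}\le2$. Then*
$$E\max_{u\in T}\langle u,\xi\rangle\le2E\max_{u\in T}\langle u,\sigma\rangle+100\log|T|\,\max_{u\in T}\|u\|_\infty.$$

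*Proof.* Put $\lambda^{-1}=100\max_u\|u\|_\infty$ and $\Phi(x)=\lambda^{-1}\log\sum_ue^{\lambda\langle u,x\rangle}$. Let $f$ be $\Phi$ as a function of one coordinate. Then $f''/\lambda$ and $f'''/\lambda^2$ are the second and third central moments of a variable bounded by $\max_u\|u\|_\infty$. Hence $|f'''|\le f''/50$, so $f''(s)$ lies between $f''(0)e^{-|s|/50}$ and $f''(0)e^{|s|/50}$. Taylor's formula gives
$$Ef(\xi_r)-f(0)\le\tfrac12f''(0)E\big(\xi_r^2e^{|\xi_r|/50}\big)\le f''(0)\le Ef(2\sigma_r)-f(0).$$
Replacing one coordinate at a time yields $E\Phi(\xi)\le E\Phi(2\sigma)$. Finally, $0\le\Phi(x)-\max_u\langle u,x\rangle\le\lambda^{-1}\log|T|$. ∎

Let $Y^G$ have the same filter as $Y$ and normal innovations. Let $\gamma_\nu$ be the autocovariance function of coordinate $\nu$. Put
$$\mathcal E=E\Delta_n(Y^G),\qquad L=\log(nd),\qquad \delta=\Big(\frac{L^3\log n}{n}\Big)^{1/2},\qquad \tau^2=\max_\nu\sum_{|h|<2n}\gamma_\nu(h)^2.$$
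For the maximizing coordinate of $Y^G$, the sum of $4n$ consecutive squares has variance at least $4n\tau^2$. Lemma 3.2 and stationarity then give
$$\max_\nu\gamma_\nu(0)\le\tau\lesssim\mathcal E/\sqrt n. \tag{A.7}$$

Fix $K=1$, or $K=K_\sigma$ with the signs in $\eta$ held fixed. The real and imaginary parts of the entries of $B_k[K]$, $k\le m$, are at most $2nd^2$ forms $\epsilon'A_i\widetilde\epsilon$. For independent random vectors $\xi,\widetilde\xi$ put
$$\mathcal N(\xi,\widetilde\xi)=E\max_i|\xi'A_i\widetilde\xi|.$$
Then $N(K)\asymp\mathcal N(\epsilon,\widetilde\epsilon)$. With fresh sign vectors $\sigma,\widetilde\sigma$, we shall prove
$$\mathcal N(\sigma,\widetilde\sigma)\lesssim\mathcal N(\epsilon,\widetilde\epsilon)\lesssim\mathcal N(\sigma,\widetilde\sigma)+\delta\mathcal E. \tag{A.8}$$
The first inequality is (F1), applied to each factor in turn.

*Step 1: no innovation has much influence.* This step is a quadratic analogue of Ibragimov's (1962) observation for partial sums of linear processes. Write $(Y_1^{(\nu)},\dots,Y_n^{(\nu)})'=\mathsf C_\nu\epsilon$. Each $A_i$ is the real or imaginary part of a bounded combination of matrices $\mathsf C_\nu'U\mathsf C_\mu$. Here $U$ and $U'$ are composed of restriction to an interval and convolution with a transfer function bounded by 1. They are contractions on $\ell_2$. By M. Riesz's theorem on Fourier partial sums, they are also uniformly bounded for the norm $\|\widehat u\|_4$, where $\widehat u$ is the Fourier series with coefficients $u$.

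A column $u$ of $\mathsf C_\mu$ is the restriction to $[1,n]$ of a shifted scalar filter $c$. We have $|\widehat c|^2\le f_\mu$, where $f_\mu$ is the spectral density with Fourier coefficients $\gamma_\mu(h)$. The kernel $2\mathcal F_{2n}-\mathcal F_n$ has coefficients 1 on $[-n,n]$. Moreover $|\mathcal F_k*\widehat c|^2\le\mathcal F_k*f_\mu$ by Jensen's inequality. Riesz's theorem therefore gives
$$\|\widehat u\|_4^2\lesssim\|\mathcal F_{2n}*f_\mu\|_2+\|\mathcal F_n*f_\mu\|_2\le2\tau.$$
For any $z\in\mathbb C^n$, the Cauchy–Schwarz inequality gives
$$|\mathsf C_\nu'z|^2=\sum_{s,t}z_s\bar z_t\gamma_\nu(s-t)\le\tau\|\widehat z\|_4^2.$$
Hence every row and column of $A_i$ has norm $\lesssim\tau$. Also $\|A_i\|_F^2\lesssim\max_\nu\|\mathsf C_\nu\mathsf C_\nu'\|_F^2\le n\tau^2$. So the $L$-th powers of the row norms sum to at most $n(C\tau)^L$, and likewise for the columns.

Let $\xi$ have independent centered coordinates with sub-Gaussian norm at most $s$. Bounding the maximum by the sum of $L$-th moments gives
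$$E\max_i\big(\|A_i\xi\|_\infty+\|A_i'\xi\|_\infty\big)\lesssim s\sqrt L\,\tau. \tag{A.9}$$

*Step 2: moderate innovations.* Write $\epsilon_r=\epsilon_r^\flat+\epsilon_r^\sharp$, where $\epsilon_r^\sharp$ is the centered version of $\epsilon_r1\{|\epsilon_r|>C\log n\}$. Both parts have bounded sub-exponential norm, and $\epsilon_r^\flat$ has sub-Gaussian norm $\lesssim\sqrt{\log n}$. We have
$$\mathcal N(\epsilon,\widetilde\epsilon)\le\mathcal N(\epsilon,\widetilde\epsilon^\flat)+\mathcal N(\epsilon^\flat,\widetilde\epsilon^\sharp)+\mathcal N(\epsilon^\sharp,\widetilde\epsilon^\sharp).$$
In each of the first two terms, condition on the $\flat$ factor and replace the other factor by signs, using Lemma A.1 after rescaling. Then condition on those signs and replace the $\flat$ factor. By (A.9) and (A.7), both terms are
$$\lesssim\mathcal N(\sigma,\widetilde\sigma)+L^{3/2}\sqrt{\log n}\,\tau\lesssim\mathcal N(\sigma,\widetilde\sigma)+\delta\mathcal E.$$

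*Step 3: large innovations.* The third term is $\lesssim(E\max_\nu|\mathsf C_\nu\epsilon^\sharp|)^2$. Partition the indices into blocks $I$, each consisting of $n$ consecutive times and one value of $l$. Put $\zeta_I=\sum_{r\in I}|\epsilon_r^\sharp|$. If the truncation constant is large, then $Ee^{c|\epsilon_r^\sharp|}\le1+C/n$, and so $Ee^{c\zeta_I}\lesssim1$.

Let $G^\nu$ be the matrix of the quadratic form $\sum_{t=1-n}^{2n}(Y_t^{(\nu)})^2$ in $\epsilon$, and set $\alpha_I^\nu=n^{-1}\sum_{r\in I}G^\nu_{rr}$. The longer time window ensures that
$$|\mathsf C_\nu e_r|^2\le\alpha_I^\nu\quad(r\in I),\qquad \sum_I\alpha_I^\nu=3\gamma_\nu(0)\le3\tau.$$
Thus $\mathsf C_\nu\epsilon^\sharp=\sum_IX_I$, with independent centered vectors satisfying $|X_I|\le\zeta_I\sqrt{\alpha_I^\nu}$. Call $I$ heavy for $\nu$ if $\alpha_I^\nu>\tau/L$. There are at most $3L$ heavy blocks.

For the sum over the other blocks, Bernstein's inequality in Hilbert space (Pinelis, 1994, Theorem 3.3) gives the tail bound $2\exp\{-cx^2/(\tau+x\sqrt{\tau/L})\}$. The expected maximum over $\nu$ of this sum's norm is therefore $\lesssim\sqrt{L\tau}$.

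For the heavy blocks, the Cauchy–Schwarz inequality gives
$$\sum_{\text{heavy}}\zeta_I\sqrt{\alpha_I^\nu}\le\Big(\sum_{\text{heavy}}\zeta_I\Big)^{3/4}\Big(\sum_I\sqrt{\zeta_I}\,\alpha_I^\nu\Big)^{1/2}.$$
Exponential moments and a union bound show that $E\max_\nu(\sum_{\text{heavy}}\zeta_I)^{3/2}\lesssim L^{3/2}$. The variables $\sqrt{\zeta_I}$ are uniformly sub-Gaussian. Symmetrization and (F2) thus give, with independent standard normal $g_I$,
$$E\max_\nu\sum_I\sqrt{\zeta_I}\,\alpha_I^\nu\lesssim\tau+E\max_\nu\Big|\sum_Ig_I\alpha_I^\nu\Big|.$$
Realize $g_I$ as $n^{-1/2}\sum_{r\in I}g_r$. Conditioning on these block sums, and then using (F1), we obtain
$$\sqrt n\,E\max_\nu\Big|\sum_Ig_I\alpha_I^\nu\Big|\le E\max_\nu\Big|\sum_rg_rG^\nu_{rr}\Big|\lesssim E\max_\nu\Big|\sum_rg_r\widetilde g_rG^\nu_{rr}\Big|\lesssim\mathcal E.$$
The last step is the bound on diagonal parts in the proof of Lemma 3.1, applied to $Y^G$. Another application of Cauchy–Schwarz, together with (A.7), now gives $\mathcal N(\epsilon^\sharp,\widetilde\epsilon^\sharp)\lesssim L^{3/2}\mathcal E/\sqrt n$. This proves (A.8).

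*Step 4: conclusion.* Relation (A.8) holds for normal innovations too. Writing $N^G$ for the seminorm of $Y^G$, we get
$$N(K)\lesssim N^G(K)+\delta\mathcal E,\qquad N^G(K)\lesssim N(K)+\delta\mathcal E.$$
For small $\delta$, the case $K=1$ gives $E\Delta_n\asymp\mathcal E$. The comparison in (A.3) holds for both processes with the same $M$, since they have the same autocovariances. The case $K=K_\sigma$ and Theorem 4.2 then give $E\widehat R_n\asymp\mathcal E$. ∎

### Proof of Theorem 4.4

The construction rests on the symmetry of convolution. A Gaussian random filter acting on non-Gaussian innovations resembles a non-Gaussian random filter acting on Gaussian innovations. The remaining difference is hidden in a sparse mixture, as in Ingster (1997).

Notation is local to this proof, and $n$ is large. Let $b\le\log n$ be an integer that tends to infinity slowly. With a small constant $c_0$, put
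$$\ell=bn,\quad a=2\sqrt{\log\ell},\quad \lambda^2=\frac{c_0}{\ell\log\ell},\quad J=(b^4n\log^4\ell)^{1/3},\quad \theta=\frac{\lambda^2J^2}{a^2}.$$
Then $n\theta^2\asymp b^2J$ and $\theta\to0$. We use $d=\lceil e^{C_1J}\rceil$ independent coordinates, with $C_1$ chosen below. If $b$ grows slowly enough then $d\le d_n$, and the remaining coordinates are set to zero.

*Step 1: a non-Gaussian coordinate.* Let $\varphi$ be the standard normal density. Let the innovations have Huber's log-concave density $p$, proportional to $\varphi(y)$ for $|y|\le a$ and to
$$p_0(y)=\varphi(a)e^{-a(|y|-a)}\qquad\text{for }|y|>a.$$
The normalizing divisor lies in $[1,2]$. The variance tends to 1 and can be absorbed into the filter.

Put $\chi_j=(1-|j|/\ell)_+$. Draw the filter $c_j=\lambda\chi_jg_j$ with independent standard normal $g_j$, conditioned on
$$\|\widehat c\|_\infty\le1,\qquad \sum_{t=1}^nc_t^2\ge n\lambda^2/2.$$
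This event has probability at least $1/2$ for small $c_0$. Indeed, $E\|\widehat c\|_\infty\lesssim\lambda\sqrt{\ell\log\ell}$ by the Salem–Zygmund bound, and the second condition holds with probability tending to one.

Set $Y=c*\epsilon+W$, where, given $c$, $W$ is an independent Gaussian linear process with spectral density $1-|\widehat c|^2$. Given $c$, this process belongs to $\mathcal L$. Let $P_1$ be the law of $(Y_1,\dots,Y_n)$, averaged over $c$.

The event $\epsilon_0\ge J/a$ has probability at least $e^{-J}$. Given $c$, write $Y_t=\epsilon_0c_t+Y_t^\circ$, where $Y^\circ$ is symmetric and independent of $\epsilon_0$. The cross term $\sum_{t\le n}c_tY_t^\circ$ is nonnegative with probability at least $1/2$. The sum $\sum_{t\le n}(Y^\circ_t)^2$ has mean $nEY_1^2-O(1)$ and variance $O(n)$. Hence, given $c$, with probability at least $e^{-J}/4$,
$$\sum_{t\le n}(Y_t^2-EY_t^2)\ge n\theta/2-C\sqrt n\gtrsim b\sqrt{nJ}. \tag{A.10}$$

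*Step 2: a Gaussian imitation.* Define the finite measure $\mu=\delta_0+Ca\,p_0(x)1\{|x|>a\}\,dx$. For large $C$ we have $p\le\varphi*\mu$. For $|y|\le a$ the atom suffices. For $y>a$ one integrates over $x\in[y,y+1/a]$, and the case $y<-a$ is symmetric.

At most $3\ell$ innovations affect the sample. Let $\mu^\otimes$ be the product measure on those coordinates. Since $\int e^{a|x|/4}d\mu\le1+C/\ell$, its total mass is bounded, and
$$\mu^\otimes(\mathcal B^c)\lesssim e^{-4J},\qquad \mathcal B=\{x:\|x\|_1\le16J/a\}.$$

If $\epsilon$ is replaced by Gaussian white noise plus a fixed vector $x$, then $Y$ becomes standard white noise plus $c*x$. Removing the conditioning on $c$ costs a factor 2. Therefore, as measures,
$$P_1\le2\int N(0,T_x)\,\mu^\otimes(dx),\qquad (T_x)_{st}=\delta_{st}+\lambda^2\sum_j\chi_j^2x_{s-j}x_{t-j}. \tag{A.11}$$

Now exchange the roles of filter and innovations. With independent Gaussian white noises $G$ and $G'$, the process $G'_t+\lambda\sum_u\chi_ux_uG_{t-u}$ lies in $\mathcal L\cap\mathcal G$. Its covariance matrix is
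$$(T^0_x)_{st}=\delta_{st}+\lambda^2\sum_j\chi_{s-j}\chi_{t-j}x_{s-j}x_{t-j}.$$
Let $P_0$ be the mixture of the laws $N(0,T_x^0)$, with $x$ drawn from the normalized restriction of $\mu^\otimes$ to $\mathcal B$.

For $s,t\le n$ we have $|\chi_j^2-\chi_{s-j}\chi_{t-j}|\le2/b$. For $x\in\mathcal B$, the absolute row sums of $T_x-T_x^0$ are therefore $\lesssim\theta/b$. Write the eigenvalues of $(T_x^0)^{-1}T_x$ as $1+\delta_i$. Since $T_x^0\succeq I$,
$$\max_i|\delta_i|\to0,\qquad \sum_i\delta_i^2\le\|T_x-T_x^0\|_F^2\lesssim n\theta^2/b^2\lesssim J.$$
The likelihood ratio of $N(0,T_x)$ to $N(0,T_x^0)$ thus has second moment $\prod_i(1-\delta_i^2)^{-1/2}\le e^{CJ}$.

Take the minimum of $P_1$ and the part of the right side of (A.11) that comes from $\mathcal B$. Normalize it to a probability measure $\bar P_1$. By the bound on $\mu^\otimes(\mathcal B^c)$ and joint convexity of the $\chi^2$ divergence,
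$$\|P_1-\bar P_1\|_{TV}\lesssim e^{-4J},\qquad \chi^2(\bar P_1,P_0)\le e^{C_2J}.$$

*Step 3: two indistinguishable mixtures.* Take $C_1=C_2+5$ and $\varrho=e^{2J}/d$. Consider
$$\mathbb P_0=P_0^{\otimes d},\qquad \mathbb P_1=\big((1-\varrho)P_0+\varrho P_1\big)^{\otimes d}.$$
Replacing $P_1$ by $\bar P_1$ changes $\mathbb P_1$ by $O(e^{-2J})$ in total variation. After this replacement, its $\chi^2$ divergence from $\mathbb P_0$ is at most $\exp(d\varrho^2e^{C_2J})-1\to0$. Hence $\|\mathbb P_1-\mathbb P_0\|_{TV}\to0$.

The law $\mathbb P_1$ is a mixture of processes in $\mathcal L$. Under it, some coordinate satisfies (A.10) with probability at least $1-\exp(-e^J/4)$. The coverage assumption therefore gives
$$\mathbb P_1\big(\widehat r_n\ge cb\sqrt{nJ}\big)\ge1-\alpha-o(1),$$
and the same bound follows for $\mathbb P_0$.

Each component of $\mathbb P_0$ has independent Gaussian coordinates with spectral densities at most $1+C\theta\le2$. Bernstein's inequality for Gaussian quadratic forms, with a union bound over $nd^2$ entries, gives $\Delta_n\le C\sqrt{nJ}$ with probability $1-o(1)$, uniformly over the components. Some component therefore satisfies $P(\widehat r_n\ge c'b\Delta_n)\ge1-\alpha-o(1)$. Take $M_n=c'b$. ∎
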